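# The Regret of Sampled Regret Matching in Potential Games: A Manifold Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret matching (RM) and its truncated variant RM⁺ have regret $O(\sqrt T)$. Recent work asks whether this order can occur in potential games, and studies players who see exact expected payoffs. We settle the question for the original process, in which players draw actions and update with realized payoffs. In **every** finite potential game, with any number of players, RM has regret polylogarithmic in $T$. In contrast, RM⁺ has regret $\Omega(\sqrt T)$ with positive probability in a two-player identical-interest game. The proof treats RM as stochastic gradient ascent on the positively scale-invariant (PSI) manifold introduced for batch normalization. The product of the scales that this manifold discards turns out to be an exact invariant measure of RM. This lets us handle degenerate equilibria without any genericity assumption.

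## 1 Introduction

Under regret matching (Hart and Mas-Colell, 2000), each player draws an action with probability proportional to its positive cumulative regret. The rule has no parameters, and its variants underlie large game solvers. Its behavior in potential games is a long-standing question (Marden et al., 2007; Kleinberg et al., 2009). Anagnostides et al. (2025) asked specifically whether RM⁺ can suffer $\Omega(\sqrt T)$ regret in such games. With exact expected payoffs, alternating RM⁺ is now known to have constant regret (Dewasurendra and Jayawardhana, 2026).

Sampled play is different. Any noise that reaches the positive regrets accumulates in their squared norm, so a process that lingers near a mixed equilibrium can build up regret of order $\sqrt T$. One must show that it cannot linger. This is delicate, because potential games can have ties, continua of equilibria and vanishing Hessians. To our knowledge, no bound better than $O(\sqrt T)$ was known for sampled RM over all potential games.

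We approach the problem through the PSI manifold of Yi (2021). That work identifies weights that differ by a positive rescaling of each neuron, and measures gradients and smoothness on the quotient. A player's regret vector has the same symmetry as a batch-normalized neuron. On the quotient, RM is stochastic gradient ascent with a learning rate inversely proportional to the regret. The resulting ascent inequality shows that the gradient of the potential is small on average.

A small gradient does not imply small noise. To close this gap, we prove that the product of the players' scales is an invariant measure. This yields a summation-by-parts inequality, which lets us repeat the ascent argument after freezing players at their sampled actions, one player at a time. Once all players are frozen, we have bounded the full variance of the potential.

Our results are as follows.

1. In every $n$-player potential game, sampled RM has regret $O((\log T)^{3\cdot 2^n+1})$ almost surely. If each player starts with some positive regret, the expected regret and the expected number of strategy changes are also polylogarithmic (Theorems 1 and 2).
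2. In a fixed two-player potential game, sampled RM⁺ has regret $\Omega(\sqrt T)$ with positive probability (Theorem 3).

## 2 Related Works

**Regret matching in potential games.** Hart and Mas-Colell (2003) and Viossat and Zapechelnyuk (2013) study time averages in two-player potential games. Marden et al. (2007) obtain pure equilibria after adding inertia and fading memory. With exact payoffs, Anagnostides et al. (2025) prove convergence rates for RM⁺ and show that RM can be exponentially slower to reach equilibrium. Our separation concerns regret under sampling and has the opposite direction.

Lin et al. (2026) prove that both rules converge with exact payoffs and alternating updates, while simultaneous RM can stay away from Nash equilibrium. They also show that sampled play can reach a mixed equilibrium none of whose draws is a pure equilibrium. Our proof does not require convergence to any equilibrium. The sensitivity of RM⁺ to sampling has been observed experimentally in zero-sum games (Burch, 2017; Schmid et al., 2019).

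**PSI property.** Arora et al. (2019) and Yi (2021) use two consequences of scale invariance: updates are perpendicular to the weights, and the objective becomes smoother as the weights grow. For RM, perpendicularity is the condition of Blackwell (1956). Anagnostides et al. (2025) already use the growth of the regret norm as a step-size mechanism with exact payoffs.

**Invariant measures.** Flokas et al. (2020) use volume preservation to exclude attracting mixed equilibria for continuous-time regularized learning. Bounding a Dirichlet form by an entropy is a standard method (Guo et al., 1988). Two-color urns in which the drawn color keeps its count are studied by Kingman and Volkov (2003) and Crane et al. (2011). Our induction passes smallness to higher derivatives, in the spirit of Norris (1986).

## 3 Background

### 3.1 Problem Set Up

Player $i\in\{1,\dots,n\}$ has an action set $A_i$ with $|A_i|\le m$, and $A=\prod_iA_i$. The game has a potential $\Phi$, meaning that

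$$r_{ib}(a):=u_i(b,a_{-i})-u_i(a)=\Phi(b,a_{-i})-\Phi(a).$$

A state is a tuple $R=(R_1,\dots,R_n)$ with $R_i\in\mathbb R^{A_i}$. Write

$$w_i=R_i^+,\qquad \rho_i=\|w_i\|_2,\qquad x_i=\frac{w_i}{\|w_i\|_1},\qquad P_i=\{b:R_{ib}>0\}.$$

While $w_i=0$, the strategy $x_i$ is a fixed default $\pi_i$. Let $x(a\mid R)=\prod_i x_i(a_i)$. **Sampled RM** is the Markov chain

$$a^t\sim x(\cdot\mid R^t),\qquad R^{t+1}=R^t+r(a^t).$$

This is the unconditional (external-regret) rule of Hart and Mas-Colell, with simultaneous updates and no inertia. **Sampled RM⁺** uses $R^{t+1}=(R^t+r(a^t))^+$ instead. For both rules,

$$\mathrm{Reg}_i^T=\Big(\max_b\sum_{t<T}r_{ib}(a^t)\Big)^+.$$

Let $\Omega=\{R:w_i\neq0\text{ for all }i\}$. The played action keeps its regret, since $r_{ia_i}(a)=0$. Hence a nonzero $w_i$ stays nonzero, and the chain never leaves $\Omega$.

We extend $\Phi$ multilinearly and put

$$g_{ib}(x)=\Phi(b,x_{-i})-\Phi(x)=\mathbb E_{a\sim x}\,r_{ib}(a).$$

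### 3.2 The PSI Manifold

A function of $(w_1,\dots,w_n)$ is PSI if it is unchanged by $w_i\mapsto c_iw_i$ for all $c_i>0$. The PSI manifold is the quotient by these rescalings, with metric $\sum_i\langle\xi_i,\xi_i'\rangle/\|w_i\|_2^2$. Its Riemannian gradient is $\mathrm{grad}_i f=\|w_i\|_2^2\,\nabla_{w_i}f$ (Yi, 2021).

The map $w\mapsto x$ is PSI. Multiplying $u_i$ and $R_i^0$ by $c_i>0$ therefore leaves the play unchanged, and our upper bounds also cover weighted potential games.

For the upper bounds we normalize $0\le\Phi\le1$ and discard the trivial case of constant $\Phi$. Let $\delta$ be the least nonzero value of $|r_{ib}(a)|$. The letter $C$ denotes constants depending only on $n,m,\delta$.

## 4 Regret Matching on the PSI Manifold

### 4.1 The Update as a Riemannian Gradient Step

**Proposition 1.** *Fix the supports $P_i$ and let $f(w)=\Phi(x(w))$. On the coordinates in $P_i$,*

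$$g_i(x)=\frac{\|w_i\|_1}{\rho_i^2}\,\mathrm{grad}_i f,\qquad \langle w_i,g_i(x)\rangle=0.$$

Thus the learning rate on the manifold has order $1/\rho_i$. To describe the errors in this picture, define two indicators:

- $\chi_i(R,a)=1$ if some $b$ has $r_{ib}(a)\ne0$ and $R_{ib}>-1$. We then call player $i$ *active*. If $\chi_i=0$, the step leaves $w_i$ unchanged.
- $\kappa_i(R,a)=1$ if some $b$ has $r_{ib}(a)\neq0$ and $-1<R_{ib}\le1$. This marks the steps that may change the support.

Fix $T,M\ge2$ and $R^0\in\Omega$ with $\max_i\rho_i^0\le M$. Set

$$\tau=T\wedge\inf\{t:\max_i\rho_i^t>M\},\qquad \Sigma[F]=\mathbb E\sum_{t<\tau}F(R^t,a^t),\qquad N=\sum_i\Sigma[\chi_i].$$

Perpendicularity ties the growth of the scales to the total activity $N$.

**Lemma 1.** *For all $i$ and $b$,*

$$\delta^2\,\Sigma\big[\mathbf 1\{r_{ib}\ne0,\ R_{ib}\ge1\}\big]\le\mathbb E(\rho_i^\tau)^2,\qquad \mathbb E(\rho_i^\tau-\rho_i^0)^2\le mN.$$

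The next lemma is the smoothness estimate on the quotient. Put

$$\gamma_i=\frac1{1+\|w_i\|_1},\qquad \varepsilon=\sum_i(\gamma_i^2\chi_i+\gamma_i\kappa_i).$$

**Lemma 2.** *Let $\Psi$ be the multilinear extension of a function $A\to[0,1]$. Suppose $x(a\mid R)>0$, and let $x'$ be the profile at $R+r(a)$. Then*

$$\Big|\Psi(x')-\Psi(x)-\sum_i\gamma_i\sum_{b\in P_i}r_{ib}(a)\big(\Psi(b,x_{-i})-\Psi(x)\big)\Big|\le C\varepsilon(R,a).$$

### 4.2 An Invariant Measure

Define the product of scales $\mu(R)=\prod_i\|w_i\|_1$.

**Proposition 2.** *Whenever $x(a\mid R)>0$,*

$$\mu(R)\,x(a\mid R)=\mu(R+r(a))\,x(a\mid R+r(a)).\tag{1}$$

*The weights $\mu$ form an invariant measure for sampled RM on $\Omega$, and $\mathbb P(R^t=R)\le\mu(R)/\mu(R^0)$.*

In words, the probability of the profile just played changes only through rescaling. Ratios of these probabilities therefore telescope along a trajectory, which gives our main tool. Let

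$$\Lambda=\log(TM)+\log^+\frac1{\mu(R^0)},\qquad DF(R,a)=F(R+r(a),a)-F(R,a).$$

**Lemma 3 (Summation by parts).** *For every $F:\Omega\times A\to[-1,1]$,*

$$|\Sigma[DF]|\le C\Big(\sqrt{\Lambda\,\Sigma[F^2]}+\Lambda\Big).$$

If $F$ does not depend on $a$, the left side simply telescopes. Lemma 3 allows $F$ to depend on the current draw at a cost governed by $\log T$. The proofs for this section are in Appendix A.

## 5 Regret Matching Has Polylogarithmic Regret

### 5.1 Regret Bounds

Let $p=3\cdot2^n$.

**Theorem 1.** *Consider any finite potential game and any $R^0\in\Omega$. There is $C_0$, depending on the game and $R^0$, such that sampled RM satisfies, for all $T\ge2$,*

$$\mathbb E\max_{t\le T}\max_i(\rho_i^t)^2\le C_0(\log T)^{2p},\qquad \mathbb E\,\#\{t<T:x^{t+1}\ne x^t\}\le C_0(\log T)^{2p}.$$

*In particular, $\mathbb E\,\mathrm{Reg}_i^T=O((\log T)^p)$.*

**Theorem 2.** *Consider any finite potential game. Start sampled RM from $R^0\in\Omega$, or from $R^0=0$ with any default strategies. Almost surely, every player has $\mathrm{Reg}_i^T=O((\log T)^{p+1})$.*

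Consequently, the empirical distribution of play is almost surely an $O((\log T)^{p+1}/T)$-approximate coarse correlated equilibrium. The general guarantee has order $T^{-1/2}$.

### 5.2 Why the Sampling Noise Does Not Accumulate

We first show that few active steps occur at small scales or near a change of support.

**Lemma 4.** *Suppose $\Lambda\le M$. For all $h\ge1$, $i$ and $b$:*

*(a) $N\le C\big(\sum_j\mathbb E(\rho_j^\tau)^2+\Lambda\big)\le CM^2$.*

*(b) $\Sigma[\mathbf 1\{r_{ib}\ne0,\ -1<R_{ib}\le h\}]\le ChM\sqrt\Lambda$.*

*(c) $\Sigma[\chi_i\mathbf 1\{\rho_i\le h\}]\le Ch^{3/2}M^{1/2}\Lambda$.*

*(d) $\Sigma[\varepsilon]\le CM^{2/3}\Lambda$.*

Next, freeze the first $k$ players at their draws:

$$F_k(R,a)=\Phi(a_1,\dots,a_k,x_{k+1},\dots,x_n).$$

By Lemma 2, $\Sigma[DF_k]$ is a sum of squared gradients in the remaining game, up to a small error. By Lemma 3, this sum is small when $F_k$ is close to $F_0$. A small gradient in turn makes $F_{k+1}$ close to $F_k$. Induction on $k$ gives the following bound.

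**Lemma 5.** *If $\Lambda\le M$, then $\Sigma\big[(\Phi(a)-\Phi(x))^2\big]\le CM^{2-2/p}\Lambda$.*

Raising the largest scale from $M/2$ to $M$ requires activity of order $M^2$. Lemma 5 shows that much less is available.

**Proposition 3.** *If $\max_i\rho_i^0\le M/2$, then*

$$\mathbb P\Big(\max_{t\le T}\max_i\rho_i^t>M\Big)\le C\Lambda M^{-1/p}.$$

Both theorems follow by applying this estimate at successive scales. The proofs are in Appendix B.

## 6 Truncation Restores $\sqrt T$ Regret

**Theorem 3.** *There are a two-player identical-interest game, an action $o$ and a constant $c>0$ with the following property. Start sampled RM⁺ from zero regrets with default action $o$. With probability at least $1/2$, both players have $\mathrm{Reg}_i^T\ge c\sqrt T$ for all $T\ge1$. With uniform defaults, the same event has positive probability.*

**The game.** Each player has $k$ *safe* actions $1,\dots,k$, has $k$ *bets* $\bar1,\dots,\bar k$, and has an opening action $o$. The common payoff is given below, where $k$ and $L$ are large constants.

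| | safe $d$ | bet $\bar d$ | $o$ |
|---|---|---|---|
| safe $b$ | $0$ | $2\cdot\mathbf 1\{b=d\}-1$ | $-1$ |
| bet $\bar b$ | $2\cdot\mathbf 1\{b=d\}-1$ | $-1$ | $-1-L$ |
| $o$ | $-1$ | $-1-L$ | $-1-L$ |

**The mechanism.** A bet wins only if it names the opponent's safe action, so it loses on average. RM remembers these losses and RM⁺ erases them. After each round of safe play, RM⁺ gives positive weight to the bet that would have won. It therefore keeps betting at a rate of order $t^{-1/2}$. The proof is in Appendix C.

After the opening $(o,o)$, both rules are in the same state of $\Omega$. Theorem 1 thus applies to RM in this same game.

## 7 Conclusion

Under sampled play, $\sqrt T$ regret is impossible for RM in every potential game, and possible for RM⁺ with two players. The upper bound combines gradient ascent on the PSI manifold with an invariant measure built from the discarded scales.

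We do not claim that the exponent $3\cdot2^n$ is sharp. We have not proved bounded regret or last-iterate Nash convergence for sampled RM in every potential game. Identity (1) also uses the player's own realized payoff, so the variant that subtracts its conditional mean is not covered.

## Appendix A. Proofs in Section 4

### A.1 Proof of Proposition 1

For $b\in P_i$ we have $\partial x_i/\partial w_{ib}=(e_b-x_i)/\|w_i\|_1$. Hence $\partial f/\partial w_{ib}=g_{ib}(x)/\|w_i\|_1$, and multiplying by $\rho_i^2$ gives the first identity. The second follows from $\sum_bx_i(b)\Phi(b,x_{-i})=\Phi(x)$. ∎

### A.2 Proof of Lemma 1

In one step, $\rho_i^2$ changes by $2\langle w_i,r_i\rangle+\sum_bZ_b$, where

$$Z_b=\big((R_{ib}+r_{ib})^+\big)^2-(R_{ib}^+)^2-2R_{ib}^+r_{ib}\in[0,r_{ib}^2].$$

Since $|r_{ib}|\le1$, we have $Z_b=r_{ib}^2$ when $R_{ib}\ge1$, and $Z_b=0$ when $R_{ib}\le-1$. The inner product has conditional mean zero. Summing over $t<\tau$ gives the first claim, and also

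$$\mathbb E(\rho_i^\tau)^2-(\rho_i^0)^2\le mN.$$

The new norm is at least $\langle w_i/\rho_i,R_i+r_i\rangle$, which has conditional mean $\rho_i$. Thus $\mathbb E\rho_i^\tau\ge\rho_i^0$. Expanding $\mathbb E(\rho_i^\tau-\rho_i^0)^2$ gives the second claim. ∎

### A.3 Proof of Lemma 2

With primes denoting updated values,

$$x_i'-x_i=\frac1{\|w_i'\|_1}\sum_b(w_{ib}'-w_{ib})(e_b-x_i).$$

We claim that

$$\|x_i'-x_i\|_1\le C\gamma_i\chi_i,\qquad \Big\|x_i'-x_i-\gamma_i\sum_{b\in P_i}r_{ib}(e_b-x_i)\Big\|_1\le C(\gamma_i^2\chi_i+\gamma_i\kappa_i).\tag{2}$$

If $\chi_i=0$, both left sides vanish. If $\chi_i=1$ and $\|w_i\|_1\le2m$, both are bounded and $\gamma_i\ge1/(2m+1)$.

Otherwise $\|w_i'\|_1\ge\|w_i\|_1/2$, so $|1/\|w_i'\|_1-\gamma_i|\le C\gamma_i^2$. We always have $|w_{ib}'-w_{ib}|\le1$. When $\kappa_i=0$, we have $w_{ib}'-w_{ib}=r_{ib}\mathbf 1\{b\in P_i\}$ for every $b$. This proves (2).

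By multilinearity, $\Psi(x')-\Psi(x)$ differs from $\sum_i(\Psi(x_i',x_{-i})-\Psi(x))$ by at most $C\sum_i\|x_i'-x_i\|_1^2$. Substituting (2) completes the proof. ∎

### A.4 Proof of Proposition 2

We have $\mu(R)x(a\mid R)=\prod_iR_{ia_i}^+$, and we use this formula to define the left side as zero outside $\Omega$. The product is unchanged by adding $\pm r(a)$, because $r_{ia_i}(a)=0$. This proves (1). It also gives

$$\sum_a\mu(R-r(a))\,x(a\mid R-r(a))=\sum_a\prod_iR_{ia_i}^+=\mu(R),$$

which is invariance. The bound on $\mathbb P(R^t=R)$ holds at $t=0$, and invariance propagates it to all $t$. ∎

### A.5 Proof of Lemma 3

Let $\nu(R)=\mathbb E\,\#\{t<\tau:R^t=R\}$, let $q$ be the law of $R^\tau$, and put $\bar\nu=\nu+q$. Define the finitely supported measures

$$\alpha(R,a)=\nu(R)x(a\mid R),\qquad \bar\alpha(R,a)=\bar\nu(R)x(a\mid R),\qquad \alpha'(R,a)=\alpha(R-r(a),a).$$

Since $\tau$ is a stopping time, $\Sigma[F]=\sum F\alpha$ and $\Sigma[DF]=\sum F(\alpha'-\alpha)$. Also, $\bar\alpha>0$ wherever $\alpha'>0$.

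Using $\nu\le\bar\nu$ and (1), we can telescope:

$$\sum\alpha'\log\frac{\alpha'}{\bar\alpha}
=\mathbb E\sum_{t<\tau}\log\frac{\nu(R^t)\,x(a^t\mid R^t)}{\bar\nu(R^{t+1})\,x(a^t\mid R^{t+1})}
\le\mathbb E\log\frac{\bar\nu(R^0)\,\mu(R^\tau)}{\bar\nu(R^\tau)\,\mu(R^0)}.$$

Here $\bar\nu(R^0)\le T+1$ and $\mu(R^\tau)\le CM^n$. The state $R^\tau$ is determined by the number of plays of each profile, so it takes at most $(T+1)^{|A|}$ values. Therefore

$$\mathbb E\log\frac1{\bar\nu(R^\tau)}\le\mathbb E\log\frac1{q(R^\tau)}\le|A|\log(T+1).$$

It follows that $\sum\alpha'\log(\alpha'/\bar\alpha)\le C\Lambda$.

Now apply $s\log(s/s')-s+s'\ge(\sqrt s-\sqrt{s'})^2$. The total mass of $\bar\alpha$ exceeds that of $\alpha'$ by one, so $\|\sqrt{\alpha'}-\sqrt{\bar\alpha}\|_2^2\le C\Lambda$. Moreover, $\|\sqrt{\bar\alpha}-\sqrt\alpha\|_2^2\le\sum(\bar\alpha-\alpha)=1$. Hence $\eta=\sqrt{\alpha'}-\sqrt\alpha$ satisfies $\|\eta\|_2^2\le C\Lambda$.

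Finally, $\alpha'-\alpha=2\sqrt\alpha\,\eta+\eta^2$. Cauchy–Schwarz gives

$$|\Sigma[DF]|\le2\sqrt{\Sigma[F^2]}\,\|\eta\|_2+\|\eta\|_2^2.\qquad∎$$

## Appendix B. Proofs in Section 5

Call $(a,i,b)$ a *link* if $r_{ib}(a)\ne0$. There are at most $C$ links. For a set $E$ of states, write $\alpha_a(E)=\sum_{R\in E}\alpha(R,a)$.

### B.1 Proof of Lemma 4

Fix a link and put $\Delta=r_{ib}(a)$. Let $E$ be invariant under translation by $r(a)$. For $s\ge-1$, take

$$F(R,a')=\mathbf 1\{a'=a,\ R\in E,\ R_{ib}>s+\Delta^+\}.$$

Then $|\Sigma[DF]|=\alpha_a(E,\ s<R_{ib}\le s+|\Delta|)$ and $\Sigma[F^2]\le\alpha_a(E,\ R_{ib}>-1)$. At most $Ch$ such intervals cover $(-1,h]$. Lemma 3 therefore gives

$$\alpha_a(E,\ -1<R_{ib}\le h)\le Ch\Big(\sqrt{\Lambda\,\alpha_a(E,\ R_{ib}>-1)}+\Lambda\Big).\tag{3}$$

**(a)** Let $X=\alpha_a(R_{ib}>-1)$. Use Lemma 1, and use (3) with $h=1$ and $E$ the whole space. This gives

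$$X\le C\,\mathbb E(\rho_i^\tau)^2+C\sqrt{\Lambda X}+C\Lambda.$$

Thus $X\le C(\mathbb E(\rho_i^\tau)^2+\Lambda)$, which is at most $CM^2$ because $\rho_i^\tau\le M+\sqrt m$. Sum over links.

**(b)** Insert $X\le CM^2$ into (3) and sum over $a$.

**(c)** Take $E=\{0<R_{ia_i}\le h\}$, which is invariant since $r_{ia_i}(a)=0$. Put $\hat a=(b,a_{-i})$, so that $(\hat a,i,a_i)$ is also a link. On $E\cap\{R_{ib}>h\}$ we have $x(a\mid R)\le x(\hat a\mid R)$. Applying (b) twice,

$$\alpha_a(E,\ R_{ib}>-1)\le\alpha_a(-1<R_{ib}\le h)+\alpha_{\hat a}(0<R_{ia_i}\le h)\le ChM\sqrt\Lambda.$$

Now (3) yields $\alpha_a(E,\ -1<R_{ib}\le h)\le Ch^{3/2}M^{1/2}\Lambda$. Every active step with $\rho_i\le h$ belongs to such an event for some link.

**(d)** We have $\gamma_i\le1/(1+\rho_i)$. Summing (c) over dyadic ranges of $\rho_i$ gives

$$\Sigma[\gamma_i^2\chi_i]\le CM^{1/2}\Lambda,\qquad \Sigma[\gamma_i\chi_i\mathbf 1\{\rho_i\le h\}]\le Ch^{1/2}M^{1/2}\Lambda.$$

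By (b), $\Sigma[\gamma_i\kappa_i\mathbf 1\{\rho_i>h\}]\le CM\sqrt\Lambda/h$. Use $\kappa_i\le\chi_i$ and choose $h=M^{1/3}$. ∎

### B.2 Proof of Lemma 5

Define

$$V_k=\Sigma[(F_k-F_0)^2],\qquad G_k=\Sigma\Big[\sum_{i>k}\gamma_i\sum_{b\in P_i}g_{ib}(a_{\le k},x_{>k})^2\Big].$$

Apply Lemma 2 to $\Psi(x)=\Phi(a_{\le k},x_{>k})$. The terms with $i\le k$ vanish. For $i>k$, independence of the draws gives

$$\mathbb E[r_{ib}(a)\mid R,a_{\le k}]=g_{ib}(a_{\le k},x_{>k}).$$

Consequently, $G_k\le\Sigma[DF_k]+C\,\Sigma[\varepsilon]$.

The sum $\Sigma[DF_0]$ telescopes and is at most one. Apply Lemma 3 to $F_k-F_0$ and use Lemma 4(d). We obtain

$$G_k\le C\sqrt{\Lambda V_k}+CM^{2/3}\Lambda.\tag{4}$$

Given $R$, the sequence $F_0,\dots,F_n$ is the Doob martingale of $\Phi(a)$. Its increments are orthogonal, and

$$F_{k+1}-F_k=g_{k+1,\,a_{k+1}}(a_{\le k},x_{>k}),\qquad a_{k+1}\in P_{k+1}.$$

Before $\tau$ we have $\gamma_{k+1}\ge1/(CM)$. Hence $V_{k+1}\le V_k+CMG_k$. With $v_k=V_k/(M^2\Lambda)$, inequality (4) becomes

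$$v_0=0,\qquad v_{k+1}\le v_k+C\sqrt{v_k}+CM^{-1/3}.$$

By induction, $v_k\le CM^{-2^{1-k}/3}$ for $1\le k\le n$. Since $F_n=\Phi(a)$ and $2^{1-n}/3=2/p$, the lemma follows. ∎

### B.3 Proof of Proposition 3

The claim is trivial if $\Lambda>M$, so assume $\Lambda\le M$. Fix a link and let $\hat a=(b,a_{-i})$. Both $a$ and $\hat a$ have probability at least $x(a\mid R)\,x_i(b)$, and their potentials differ by at least $\delta$. Thus

$$\mathrm{Var}_x\Phi\ge\tfrac12\delta^2\,x(a\mid R)\,x_i(b).$$

Before $\tau$, the condition $R_{ib}>h$ implies $x_i(b)\ge h/(CM)$. Therefore $\alpha_a(R_{ib}>h)\le CMV_n/h$. Together with Lemmas 4(b) and 5, this gives

$$N\le ChM\sqrt\Lambda+CM^{3-2/p}\Lambda/h.$$

Choosing $h=M^{1-1/p}$ yields $N\le CM^{2-1/p}\Lambda$.

On the event in the proposition, some player has $\rho_i^\tau-\rho_i^0\ge M/2$. By Lemma 1 and Markov's inequality, this has probability at most $4nmN/M^2$. ∎

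### B.4 Proof of Theorem 1

In this proof, constants may also depend on $R^0$. Let $\mathcal E$ be the event that

$$\mu(R^t)\ge\mu(R^0)(T+1)^{-|A|-3}\tag{5}$$

for all $t\le T$. Each $R^t$ takes at most $(T+1)^{|A|}$ values. Proposition 2 and a union bound give $\mathbb P(\mathcal E^c)\le(T+1)^{-2}$.

Put $M_j=4^jM_0$, where $M_0=C_1(\log T)^p$. Take $C_1$ large, so that in particular $M_0\ge\max\{2,\sqrt m,\max_i\rho_i^0\}$. Let $\sigma_j$ be the first time that $\max_i\rho_i$ exceeds $M_j$. Let $B_j$ be the event that $\sigma_j\le T$ and (5) holds up to time $\sigma_j$.

All norms are at most $CT$ up to time $T$, so $B_j$ is empty unless $M_j\le CT$. On $B_j$, the norms at time $\sigma_j$ are at most $M_j+\sqrt m\le M_{j+1}/2$. Restart the chain there and apply Proposition 3 with $M=M_{j+1}$. By (5), its parameter $\Lambda$ is at most $C\log T$. For $C_1$ large enough,

$$\mathbb P(B_{j+1})\le C(\log T)M_0^{-1/p}\,\mathbb P(B_j)\le\mathbb P(B_j)/32.$$

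It follows that

$$\mathbb E\max_{t\le T}\max_i(\rho_i^t)^2\le M_0^2+\sum_{j\ge0}M_{j+1}^2\,32^{-j}+CT^2\,\mathbb P(\mathcal E^c)\le CM_0^2.$$

For the number of strategy changes, take $M$ to be a large multiple of $T$. Then $\tau=T$ and $\Lambda\le\min\{M,C\log T\}$. Every change is an active step, so Lemma 4(a) gives the bound. Finally, $\mathrm{Reg}_i^T\le\rho_i^T+\|R_i^0\|_\infty$. ∎

### B.5 Proof of Theorem 2

Suppose first that $R^0\in\Omega$. Theorem 1 gives

$$\mathbb P\Big(\max_{t\le T}\max_i\rho_i^t>(\log T)^{p+1}\Big)\le C_0(\log T)^{-2}.$$

This is summable along $T=2^j$. Borel–Cantelli and monotonicity of the maximum prove the claim.

Now let $R^0=0$. Call player $i$ *idle* while $w_i=0$. The process $\langle\pi_i,R_i^t\rangle$, stopped when $i$ ceases to be idle, is a martingale bounded above by one. It therefore converges almost surely. Its increments take finitely many values, so only finitely many of them are nonzero.

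Suppose $i$ is idle and $\Phi(\cdot,a_{-i}^t)$ is nonconstant on $\mathrm{supp}\,\pi_i$. Given the past and $a_{-i}^t$, the increment is then nonzero with probability at least $\min_{b\in\mathrm{supp}\,\pi_i}\pi_i(b)$. By the conditional Borel–Cantelli lemma, this situation occurs only finitely often.

Let $J$ be the set of players who remain idle forever. They have zero regret. Almost surely, there is a time $s$ after which no other player is idle and

$$r_{ib}(a^t)=0\quad\text{for all }i\in J,\ b\in\mathrm{supp}\,\pi_i.$$

Fix a deterministic pair $(J,s)$ and a history up to time $s$ after which no player outside $J$ is idle. Restrict each $i\in J$ to $\mathrm{supp}\,\pi_i$, and start RM in this restricted potential game with

$$R_i=\pi_i\quad(i\in J),\qquad R_i=R_i^s\quad(i\notin J).$$

This state lies in $\Omega$. Driven by the same random numbers, the new chain produces the same play as the original one on the event just described. The first part of the proof applies to it. A countable union over $J$, $s$ and histories finishes the proof. ∎

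## Appendix C. Proof of Theorem 3

We choose $k$ large, and then an even integer $L$ large in terms of $k$. In this appendix, $O(\cdot)$ hides constants independent of $k$ and $L$. The opponent of player $i$ is $j$.

**The state.** After $(o,o)$, every safe action has weight $L$ and all other weights are zero. The action $o$ never regains weight, since it pays at most $-1$ and every profile without $o$ pays at least $-1$. Label this time $t_0=kL^2/2$ and put $\ell_t=\sqrt{2t/k}$, so that $\ell_{t_0}=L$.

Let $K_{i,b}$ count the plays of $\bar b$ by player $i$, and let $K_i=\sum_bK_{i,b}$. The cumulative regret of $i$ for the safe action $b$ is

$$\beta_i+2K_{j,b},\qquad\text{where }\ \beta_i^{t_0}=L,\quad \Delta\beta_i=-\Phi(a)-\mathbf 1\{j\text{ bets}\}.$$

This is also the weight of $b$, as long as $\beta_i$ has stayed nonnegative. The only nonzero increments of $\beta_i$ are:

- $+1$ when $i$ loses a bet against a safe action;
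- $-1$ when $i$ wins a bet;
- $-2$ when $j$ wins a bet.

Let $y_{ib}$ be the integer weight of $\bar b$, and put

$$Y_i=\sum_by_{ib},\qquad Q_i=\sum_b\frac{y_{ib}(y_{ib}+1)}2.$$

Let $\zeta$ be the first time $t\ge t_0$ at which, for some $i$, one of the following fails:

$$\ell_t/2\le\beta_i\le2\ell_t,\qquad K_i\le3\ell_t,\qquad Y_i\le\ell_t.\tag{6}$$

Before $\zeta$,

$$\|w_i\|_1=k\beta_i+2K_j+Y_i=k\beta_i(1+O(1/k)).$$

Each safe action then has probability at most $16/k$. Player $i$ bets with probability $Y_i/\|w_i\|_1\le2/k$.

**Drifts.** Suppose both players play safely and $a_j=d$. Then $y_{id}$ rises by one and every other positive $y_{ib}$ falls by one. Hence $\Delta Q_i=1+2y_{id}-Y_i$. In every round, $|\Delta Q_i|=O(1+Y_i)$, because each bet weight changes by at most two and at most one of them increases.

Write $\mathbb E_t$ for expectation given the history at time $t$. For $t<\zeta$ and $L\ge k$, these descriptions give

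$$\mathbb E_t\Delta Q_i\le1-Y_i+O(1/k)(1+Y_i),\tag{7}$$

$$\mathbb E_t\Delta(\beta_i^2)=\frac2kY_i+O(1/k^2)(Y_1+Y_2),\tag{8}$$

$$\mathbb E_t\Delta(K_i^2)=(2K_i+1)\frac{Y_i}{\|w_i\|_1}\le\frac{14}kY_i.\tag{9}$$

For (8), a bet by $i$ loses against a safe action with conditional probability $1-O(1/k)$. A bet by $j$ wins with conditional probability at most $16/k$.

**Fluctuations.** Let $X$ be any of the six processes $Q_i,\beta_i^2,K_i^2$, stopped at $\zeta$. Let $\mathcal M^X$ be its martingale part. Before $\zeta$,

$$\mathbb E_t(\Delta X)^2=O\big(\ell_t(1+Y_1+Y_2)\big).$$

For $Q_i$, this uses $Y_i\le\ell_t$. The other processes jump by $O(\ell_t)$, with probability $O((Y_1+Y_2)/\ell_t)$.

Since $Q_i\ge0$ starts at zero, (7) gives $\mathbb E\sum_{t_0\le s<t\wedge\zeta}Y_i^s\le2t$ for large $k$. Thus $\mathbb E(\mathcal M_t^X)^2=O(t^{3/2})$. Doob's inequality on the blocks $[2^qt_0,2^{q+1}t_0]$ yields

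$$\mathbb P\big(\exists t\ge t_0:\ |\mathcal M_t^X|>t/k^3\big)=O(k^6t_0^{-1/2}).$$

For large $L$, with probability at least $1/2$ all six martingales satisfy $|\mathcal M_t^X|\le t/k^3$ for all $t$. We work on this event.

**No exit.** Fix a finite $t\le\zeta$. By (7),

$$\sum_{s=t_0}^{t-1}Y_i^s\le t-t_0+O(t/k).$$

Conversely, $Y_i\ge1$ after every round without a bet. At most $6\ell_t+2\le t/k$ rounds before $t$ contain a bet, when $L$ is large. Therefore

$$\sum_{s=t_0}^{t-1}Y_i^s=t-t_0+O(t/k).$$

Substituting into (8) and (9), and using $L^2=2t_0/k$, we obtain

$$(\beta_i^t)^2=\ell_t^2(1+O(1/k)),\qquad (K_i^t)^2\le7\ell_t^2(1+O(1/k)).$$

It remains to bound $Y_i^t$. For large $k$, the drift (7) is at most two, and it is nonpositive when $Y_i\ge2$. Consider the last time $s\le t$ with $Y_i^s\le1$, which exists because $Y_i^{t_0}=0$. Then $Q_i^s\le1$, so $Q_i^t\le3+2t/k^3$. Consequently,

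$$(Y_i^t)^2\le2kQ_i^t\le6k+4t/k^2\le\ell_t^2.$$

All conditions in (6) therefore hold at time $t$, which forces $\zeta=\infty$.

After $T$ actual rounds, the time label is $t=t_0+T-1\ge T$. Hence

$$\mathrm{Reg}_i^T\ge\beta_i^t\ge\ell_t/2\ge\sqrt{T/(2k)}.$$

With uniform defaults, the opening $(o,o)$ has probability $(2k+1)^{-2}$, which proves the last assertion. ∎
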